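\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\MTE}{\mathrm{MTE}}
\newcommand{\CATE}{\mathrm{CATE}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Separable MTE with Non-Responders:\\ An Eighth-Root Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When an unknown, covariate-dependent share of the population ignores the instrument, Mart\'inez-Iriarte and Spini recover the responders' Marginal Treatment Effect (MTE) curve from full support of the propensity score conditional on covariates. We ask how far additive separability in the covariates can relax this condition. Overlapping conditional supports that together cover the unit interval are enough, provided the curve is not locally self-similar. A linear curve is self-similar, and then even the sign of the conditional average effect can be unidentified. The relaxation is statistically costly. Suppose there are $1/h$ equally likely covariate cells, the instrument moves the responders' score by order $h$ in each, and the share of responders is of order $\kappa$. For bounded outcomes and smooth monotone curves satisfying a curvature condition, the minimax error is of order $\min\{1,\,h+1/(\kappa h^4\sqrt n)\}$ if the instrument takes at least five values. It does not vanish if the instrument takes four or fewer.
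\end{abstract}

\textbf{Keywords}: Marginal Treatment Effects, Non-Responders, Separability, Minimax Lower Bounds, Weak Instruments.

\section{Introduction}

The marginal treatment effect (MTE) of \citet{BM87} and \citet{HV05} is nonparametrically identified only at values that the propensity score reaches. Few instruments move the score across the whole unit interval while the covariates are held fixed. Applied work therefore often assumes that the MTE is additively separable in the covariates. Short pieces of the curve, seen at different covariate values, can then be laid side by side \citep{CHV11,BMW17}.

\citet{MS22}, henceforth MS, study a population in which a proportion $\delta_x$ of the individuals with covariates $x$ ignore the instrument. The observed propensity score is then a location-scale transformation of the responders' score. MS undo the transformation at those $x$ where the responders' score has support $[0,1]$ \emph{conditional on} $X=x$. We ask whether separability can replace this requirement, and at what cost. The usual argument does not apply, because each piece of the curve now comes with an unknown position and an unknown horizontal scale, in addition to an unknown level.

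Our answer has two parts. The first concerns identification. Suppose the conditional supports are overlapping intervals that cover the unit interval. Then $\delta_x$, the MTE curve and the conditional average treatment effect (CATE) for responders are identified at every $x$, provided that no piece of the curve is a shifted and horizontally rescaled copy of another piece. No covariate value needs to have full support. The normal and logistic selection curves qualify, and so does every polynomial of degree at least two. For every bounded curve that does not qualify, including the linear one, we construct a design in which identification fails.

The second part, which is the main one, is a lower bound with a matching estimator. Let there be $1/h$ equally likely covariate cells. In each of them the instrument moves the responders' score by order $h$, and responders make up a share of order $\kappa$. The scores jointly cover $[0,1]$ up to gaps of order $h$. For bounded outcomes and smooth monotone curves satisfying a curvature condition, the minimax error for the CATE, for the MTE curve and for $\log(1-\delta_x)$, measured uniformly over cells, is of order
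\[
\min\Big\{1,\ h+\frac{1}{\kappa h^4\sqrt n}\Big\}
\]
when the instrument takes at least five values. With four or fewer values it stays bounded away from zero. Thus, even when responders are a fixed share of the population, consistency requires $h\gg n^{-1/8}$. The term $1/(\kappa h^4\sqrt n)$ already arises between two truncated normal selection models that are point identified, so it is not a price for being nonparametric.

The closest work is MS, whose point identification results all use conditional full support. \citet{ABK21} and \citet{P21} bound the MTE when treatment is misclassified. \citet{Ren26} shows that polynomial MTE models can be weakly identified despite a large first-stage $F$ statistic, and develops robust inference. In his model the propensity score is identified, while the difficulty here comes from its unknown location and scale. Aligning curves up to location and scale is the subject of shape-invariant regression \citep{LSM72,HM90}. Recognizing a piece of a curve from its differential invariants is the signature method of \citet{COSTH98}, which \citet{HO14} apply to jigsaw puzzles. Our estimator borrows that idea. We are not aware of earlier versions of the identification theorem, the five-value requirement or the rate in this model.

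Section \ref{sec:model} sets up the model. Section \ref{sec:id} treats identification. Section \ref{sec:lower} proves the lower bounds. Section \ref{sec:upper} shows that they are attained and reads them as a weak-instrument threshold. Section \ref{sec:conclusion} lists what remains open.

\section{Non-responders and separability}\label{sec:model}

\subsection{The Model}

We use the notation of MS. The latent type is $S=1$ for a responder and $S=0$ for a non-responder. Responders choose $D=\mathbf 1\{U_D\le P(X,Z)\}$, and non-responders make a choice $\tilde D$ that does not involve $Z$. We observe $(Y,D^*,X,Z)$, where
\[
D^*=SD+(1-S)\tilde D,\qquad Y=D^*Y(1)+(1-D^*)Y(0).
\]
Let $\delta_x=\Pr(S=0\mid X=x)<1$ and $\tilde P(x)=\Pr(\tilde D=1\mid S=0,X=x)$. We abbreviate
\[
\kappa_x=1-\delta_x,\qquad a_x=\delta_x\tilde P(x).
\]
The curve of interest is $\MTE(u,x)=\E[Y(1)-Y(0)\mid S=1,U_D=u,X=x]$.

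\begin{assumption}\label{a:exo}\textbf{Joint Exogeneity.}
Given $X$, the vector $(Y(0),Y(1),U_D,\tilde D,S)$ is independent of $Z$, and the potential outcomes are integrable. Given $X$ and $S=1$, $U_D$ is uniform on $[0,1]$.
\end{assumption}

MS state independence separately for $S$ and for the other unobservables. We use the joint version, which makes the instrument valid among responders.

\begin{assumption}\label{a:sep}\textbf{Separability.}
$\MTE(u,x)=\theta_x+k(u)$, where $k$ is continuous and integrable on $(0,1)$ and $\int_0^1k=0$.
\end{assumption}

With this normalization $\theta_x=\CATE(x)$. We do not restrict how $\theta_x$, $\delta_x$, $\tilde P(x)$ or the non-responders' outcomes vary with $x$.

\subsection{The Pseudo-MTE Curve}

Write $P^*(x,z)=\E[D^*\mid X=x,Z=z]$ and $m(x,z)=\E[Y\mid X=x,Z=z]$. Let $\mathcal P_x$ and $\mathcal P_x^*$ be the supports of $P(x,Z)$ and $P^*(x,Z)$ given $X=x$. The pseudo-MTE curve $\MTE^*(p,x)$ is the derivative in $p$ of $\E[Y\mid P^*(X,Z)=p,X=x]$.

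\begin{lemma}\label{l:obs}
Under Assumptions \ref{a:exo} and \ref{a:sep} there are constants $b_x$ such that
\begin{equation}\label{e:obs}
P^*(x,z)=a_x+\kappa_xP(x,z),\qquad m(x,z)=b_x+\kappa_x\int_0^{P(x,z)}\{\theta_x+k(u)\}\,du .
\end{equation}
Hence, for $p$ in the interior of $\mathcal P_x^*$,
\begin{equation}\label{e:pseudo}
\MTE^*(p,x)=\theta_x+k\Big(\frac{p-a_x}{\kappa_x}\Big).
\end{equation}
\end{lemma}

\begin{proof}
Take conditional expectations in $D^*=(1-S)\tilde D+SD$ and in
\[
Y=Y(0)+(1-S)\tilde D\{Y(1)-Y(0)\}+SD\{Y(1)-Y(0)\}.
\]
By Assumption \ref{a:exo}, only the last term of each expression has a mean that depends on $z$. This gives \eqref{e:obs}. Eliminating $P(x,z)$ and differentiating gives \eqref{e:pseudo}.
\end{proof}

\begin{remark}\label{r:factor}
Lemma 2 of MS has an additional factor $1/\kappa_x$ on the right of \eqref{e:pseudo}. That factor is correct in their misclassification variant, where $Y=DY(1)+(1-D)Y(0)$, if $S$ is independent of $(Y(0),Y(1),U_D)$ given $X$. With non-responders, the reduced form is attenuated as much as the first stage, and the factor cancels. Identification under conditional full support is unaffected: $\kappa_x$ is the length of $\mathcal P_x^*$, and $\CATE(x)$ is the average, rather than the integral, of $\MTE^*$ over $\mathcal P^*_x$.
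\end{remark}

All our negative results come from one construction. It moves the scores of each cell by an affine map and lets the non-responders conceal the move. We write $\KL$ for the Kullback--Leibler divergence between the laws of one observation.

\begin{lemma}\label{l:move}
Fix a law of $(X,Z)$, points $u_x$, and increasing affine maps $T_x$ with slopes $\alpha_x$. Consider parameters $(P,\kappa_x,\theta_x,k)$ and $(\bar P,\bar\kappa_x,\bar\theta_x,\bar k)$, with $k,\bar k$ as in Assumption \ref{a:sep} and
\[
\bar P(x,z)=T_xP(x,z),\qquad \bar\kappa_x=\kappa_x/\alpha_x .
\]
Suppose that $P,\bar P,u_x,T_xu_x\in[0,1]$, that $\kappa_x,\bar\kappa_x\in(0,1/8]$, and that $|\theta_x+k|\le1$ and $|\bar\theta_x+\bar k|\le 1$. Then there are two models with these parameters that satisfy Assumptions \ref{a:exo} and \ref{a:sep}, have $Y(0)=0$ and $Y(1)\in\{-1,1\}$, and obey
\[
\KL\le 4\,\E\bigg[\Big(\kappa_X\int_{u_X}^{P(X,Z)}\Delta_X(u)\,du\Big)^2\bigg],
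\qquad \Delta_x(u)=\bar\theta_x+\bar k(T_xu)-\theta_x-k(u).
\]
\end{lemma}

\begin{proof}
In the first model, give responders a binary $Y(1)$ with conditional mean $\theta_x+k(U_D)$. Set $a_x=1/2-\kappa_xu_x\in[3/8,1/2]$, which is feasible because $\delta_x\ge7/8$. Give non-responders a binary $Y(1)$, independent of $\tilde D$ given $X$, with mean $-a_x^{-1}\kappa_x\int_0^{u_x}(\theta_x+k)\in[-1/3,1/3]$. Then
\[
P^*=\tfrac12+\kappa_x(P-u_x),\qquad m=\kappa_x\int_{u_x}^{P}(\theta_x+k).
\]
Build the second model in the same way, with $T_xu_x$ in place of $u_x$. It has the same $P^*$, and a change of variables gives $\bar m-m=\kappa_x\int_{u_x}^P\Delta_x$.

Given $(X,Z)$, the pair $(Y,D^*)$ equals $(0,0)$ with probability $1-P^*$ and $(\pm1,1)$ with probabilities $(P^*\pm m)/2\ge1/8$. The same holds with $\bar m$. The conditional $\chi^2$ divergence is therefore at most $4(\bar m-m)^2$, and it dominates the conditional Kullback--Leibler divergence.
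\end{proof}

\section{De-biasing without conditional full support}\label{sec:id}

As in MS, in this section the law of $(Y,D^*,Z)$ given $X=x$ is regarded as known for every $x$.

\begin{assumption}\label{a:cover}\textbf{Unconditional Full Support.}
Each $\mathcal P_x$ is a nondegenerate interval, and the interiors of these intervals cover $(0,1)$.
\end{assumption}

The intervals may be arbitrarily short. By \eqref{e:pseudo}, each cell reveals a piece of the graph of $k$, up to a vertical shift and a horizontal affine map. The next definition says that a piece fits the graph in only one place.

\begin{definition}
The curve $k$ is \emph{rigid} if the identity is the only increasing affine map $T$ for which $k\circ T-k$ is constant on some nonempty open interval $I$ with $I\cup T(I)\subset(0,1)$. Otherwise $k$ is \emph{locally self-similar}.
\end{definition}

\begin{theorem}\label{t:id}
Consider the models that satisfy Assumptions \ref{a:exo}, \ref{a:sep} and \ref{a:cover}.
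\begin{enumerate}
\item[(i)] If one of them has a rigid $k$, then every observationally equivalent one has the same $\delta_x$, $P(x,Z)$, $\MTE(\cdot,x)$ and $\CATE(x)$ for all $x$.
\item[(ii)] If $k$ is bounded and not rigid, then two observationally equivalent ones share this $k$ and have different $P$. If $k$ is also strictly monotone, their CATEs differ.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Mark the second model with bars. Its curve need not be rigid. Let $\bar I_x$ be the interior of $\bar{\mathcal P}_x$, and let $T_x(v)=(\bar a_x+\bar\kappa_xv-a_x)/\kappa_x$. By Lemma \ref{l:obs}, $P(x,Z)=T_x\bar P(x,Z)$, the map $T_x$ sends $\bar I_x$ onto the interior of $\mathcal P_x$, and
\begin{equation}\label{e:match}
\bar\theta_x+\bar k(v)=\theta_x+k(T_xv)\qquad\text{for }v\in\bar I_x .
\end{equation}
If $\bar I_x$ meets $\bar I_{x'}$, then $k\circ T_x-k\circ T_{x'}$ is constant on the intersection. Rigidity, applied to $T_xT_{x'}^{-1}$, gives $T_x=T_{x'}$.

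It follows that the open sets $\bigcup\{\bar I_x:T_x=T\}$ are disjoint for different $T$. They cover the connected set $(0,1)$, so all the $T_x$ equal a single map $T$. Since both models satisfy Assumption \ref{a:cover}, $T$ maps $(0,1)$ onto itself and is the identity. Thus $\bar\kappa_x=\kappa_x$ and $\bar P(x,Z)=P(x,Z)$. By \eqref{e:match}, $\bar k-k$ is locally constant on $(0,1)$. It has integral zero, so $\bar k=k$ and $\bar\theta_x=\theta_x$.

(ii) Let $k\circ T-k=e$ on $I$, with $T$ not the identity. Take $X\in\{1,2\}$ and $Z$ uniform on $[0,1]$. Let $P(1,z)=z$, and let $P(2,\cdot)$ map $[0,1]$ affinely onto a nondegenerate closed subinterval of $I$. Apply Lemma \ref{l:move} with $u_x=P(x,0)$, $T_1$ the identity, $T_2=T$, $\bar k=k$, $\bar\theta_1=\theta_1$ and $\bar\theta_2=\theta_2-e$. Its conditions hold once the $\kappa_x$ are small and the outcome is rescaled. Since $\Delta_x=0$ on $\mathcal P_x$, the two models are observationally equivalent. If $k$ is strictly monotone, $e=0$ would force $Tu=u$ on $I$, so $e\ne0$.
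\end{proof}

The following function is unchanged by vertical shifts and horizontal affine maps, and it will be used throughout:
\begin{equation}\label{e:sigma}
\sigma(u)=\frac{k''(u)}{k'(u)^2}=-\Big(\frac1{k'}\Big)'(u).
\end{equation}

\begin{proposition}\label{p:rigid}
The curve $k$ is rigid if (a) it is a polynomial of degree at least two, or (b) it is twice differentiable, $k'$ never vanishes, and $\sigma$ is strictly monotone.
\end{proposition}

\begin{proof}
Let $k(\alpha u+\beta)-k(u)$ be constant on an interval, with $\alpha>0$. In case (a) it is constant on $\mathbb R$. The leading coefficient gives $\alpha=1$, and the next one gives $\beta=0$. In case (b), differentiating twice gives $\sigma(\alpha u+\beta)=\sigma(u)$, so $\alpha u+\beta=u$ on the interval.
\end{proof}

\begin{example}[Normal and logistic selection]
Let $\rho\ne0$. For $k=\rho\,\Phi^{-1}$ we have $\sigma=\Phi^{-1}/\rho$. For $k(u)=\rho\log\{u/(1-u)\}$ we have $\sigma(u)=(2u-1)/\rho$. Both curves are rigid.
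\end{example}

\begin{example}[Linear MTE]
In the proof of Theorem \ref{t:id}(ii), take $k(u)=u-1/2$, $\mathcal P_2=[1/8,1/4]$, $T(u)=u+1/2$ and $\theta_2=1/4$. Then $\bar\theta_2=-1/4$. The sign of $\CATE(2)$ is not identified, although the first cell reveals all of $k$.
\end{example}

\begin{remark}
In the misclassification variant of Remark \ref{r:factor}, the right side of \eqref{e:match} is multiplied by the slope of $T_x$. Theorem \ref{t:id}(i) then holds with the same proof, if $T'\cdot(k\circ T)-k$ replaces $k\circ T-k$ in the definition of rigidity.
\end{remark}

\section{Lower bounds under limited support}\label{sec:lower}

From now on we observe $n$ independent draws from the non-responder model. The number $h$ measures how far the instrument moves the responders' score within a cell, and $\kappa\in(0,1]$ measures the share of responders. Put
\[
\eps=\frac1{\kappa h^4\sqrt n}.
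\]
We use Le Cam's two-point bound with Pinsker's inequality \citep[Chapter 2]{T09}: if two models have parameters at distance $d$ in some metric, and $n\,\KL\le1/2$, then every estimator has expected error at least $d/4$ under one of them.

\subsection{Two Normal Selection Models}

For $\lambda\in[1,2]$, let $f_\lambda$ be the density on $[-\lambda,\lambda]$ proportional to $\exp\{-v^2/(2\lambda)\}$, and let $F_\lambda$ be its distribution function. The curve $k_\lambda=F_\lambda^{-1}/4$ arises when gains are linear in a truncated normal cost of treatment. It has integral zero and is jointly smooth in $(\lambda,u)$. Dropping the truncation in the formula for $f_\lambda$ extends it smoothly to a neighborhood of $[1,2]\times[0,1]$. Its invariant \eqref{e:sigma} is $\sigma_\lambda=4F_\lambda^{-1}/\lambda$, so it is rigid. Define
\[
t(u)=F_1^{-1}(u),\qquad \phi_\lambda(u)=F_\lambda(\lambda t(u)),\qquad
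\alpha_\lambda(u)=\frac{\phi_\lambda'(u)}{\lambda}=\frac{f_\lambda(\lambda t(u))}{f_1(t(u))}.
\]
The map $\phi_\lambda$ is an increasing bijection of $[0,1]$.

\begin{proposition}\label{p:pair}
Fix any law of $(X,Z)$, any score $P$, and points $u_x\in[0,1]$ with $|P(x,z)-u_x|\le h$. For $\lambda\in[1,2]$ let $T_x(u)=\phi_\lambda(u_x)+\alpha_\lambda(u_x)(u-u_x)$. Then Lemma \ref{l:move} applies with
\[
\kappa_x=\frac{\kappa}{32},\qquad(\theta_x,k)=(0,k_1),\qquad
(\bar\theta_x,\bar k)=\Big(-\frac{(\lambda-1)\,t(u_x)}4,\ k_\lambda\Big),
\]
and the two models satisfy $\KL\le C(\lambda-1)^2\kappa^2h^8$ for an absolute constant $C$.
\end{proposition}

\begin{proof}
The function $\alpha_\lambda$ is proportional to $\exp\{-(\lambda-1)t(u)^2/2\}$, and $|t|\le1$. Hence $\max\alpha_\lambda/\min\alpha_\lambda\le \exp\{(\lambda-1)/2\}\le\lambda$. Since $\int_0^1\alpha_\lambda=1/\lambda$, we obtain
\begin{equation}\label{e:alpha}
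\tfrac14\le\alpha_\lambda\le1,\qquad \tfrac12\le\phi_\lambda'\le2,\qquad \min\phi_\lambda'\ge\max\alpha_\lambda .
\end{equation}
By the last inequality, $T_x(u)$ lies between $\phi_\lambda(u_x)$ and $\phi_\lambda(u)$. So $T_x$ maps $[0,1]$ into itself. Also $\bar\kappa_x\le\kappa/8$ and $|\bar\theta_x+k_\lambda|\le3/4$. The conditions of Lemma \ref{l:move} hold.

We claim that $\Delta_x$ and its first two derivatives vanish at $u_x$. Write $t=t(u_x)$, $v=\phi_\lambda(u_x)$ and $\alpha=\alpha_\lambda(u_x)$. Then
\[
\bar\theta_x+k_\lambda(v)=\frac t4=k_1(u_x),\qquad
\alpha k_\lambda'(v)=\frac1{4f_1(t)}=k_1'(u_x),\qquad
\sigma_\lambda(v)=4t=\sigma_1(u_x).
\]
The last two identities give $\alpha^2k_\lambda''(v)=k_1''(u_x)$, which proves the claim.

The third derivative $\Delta_x'''(u)=\alpha^3k_\lambda'''(T_xu)-k_1'''(u)$ is a smooth function of $(\lambda,u_x,u)$ on a compact set, and it vanishes at $\lambda=1$. Thus $|\Delta_x(u)|\le C(\lambda-1)|u-u_x|^3$. The integral in Lemma \ref{l:move} is therefore at most $C(\lambda-1)h^4$ in absolute value.
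\end{proof}

\begin{example}[Identified but hard to estimate]\label{ex:cont}
Let $X$ and $Z$ be independent and uniform on $[0,1]$. For $h\in(0,1]$ take $P(x,z)=(1-h)x+hz$ and $u_x=x$. For $0<x<1$, the point $x$ is interior to $\mathcal P_x$ and $\phi_\lambda(x)$ is interior to $\bar{\mathcal P}_x$. Both models therefore satisfy Assumption \ref{a:cover}, and both are identified by Theorem \ref{t:id}.

Now let $\lambda-1$ be a small multiple of $\min\{1,\eps\}$, so that $n\,\KL\le1/2$. Under one of the two models, any estimator of $\CATE(x)$ has expected error at least a constant times $|t(x)|\min\{1,\eps\}$. In both models $\delta_x$ and $\tilde P(x)$ are smooth, and the CATE is linear in the covariate $t(X)$.
\end{example}

\subsection{The Minimax Risk}

We now specify a class in which the rate can be determined. Fix the number $L\ge2$ of instrument values and a constant $B$. Let $M$ be the number of cells, and put $h=1/M$.

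\begin{assumption}\label{a:local}\textbf{Local Instrument.}
\begin{enumerate}
\item $(X,Z)$ is uniform on $\{1,\dots,M\}\times\{0,\dots,L-1\}$. Also $|Y(0)|,|Y(1)|\le1$ and $\kappa/B\le\kappa_x\le\kappa$.
\item $h/B\le P(x,z+1)-P(x,z)\le Bh$, and every point of $[0,1]$ is within $Bh$ of some $u_x:=P(x,0)$.
\item $k\in C^4[0,1]$, $|k^{(j)}|\le B$ for $0\le j\le4$, $k'\ge1/B$ and $\sigma'\ge1/B$.
\end{enumerate}
\end{assumption}

Part 2 is the analogue of Assumption \ref{a:cover} for a discrete instrument. The order of the cells along $[0,1]$ is unknown. Part 3 is a uniform version of Proposition \ref{p:rigid}(b). Decreasing curves are handled by replacing $Y$ with $-Y$.

Let $\ell$ be any one of the three losses
\[
\max_x|\hat\theta_x-\theta_x|,\qquad
\max_x\sup_u|\widehat{\MTE}(u,x)-\MTE(u,x)|,\qquad
\max_x|\log(\hat\kappa_x/\kappa_x)| .
\]
Define $R_n=\inf\sup\E[\min\{1,\ell\}]$. The infimum is over all estimators, and the supremum is over all models satisfying Assumptions \ref{a:exo}, \ref{a:sep} and \ref{a:local}.

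\begin{theorem}\label{t:lower}
There are positive constants $B_0,M_0,c$, depending only on $L$, such that for $B\ge B_0$, $M\ge M_0$, $\kappa\in(0,1]$, $n\ge1$ and each of the three losses,
\[
R_n\ge c\min\{1,\ h+\eps\}.
\]
If $L\le4$, then $R_n\ge c$.
\end{theorem}

\begin{proof}
We compare one base model with three alternatives. The base model has
\[
u_x=(x-\tfrac34)h,\qquad P(x,z)=u_x+z\tau,\qquad\tau=\frac h{4L},\qquad
(\kappa_x,\theta_x,k)=\Big(\frac\kappa{32},0,k_1\Big).
\]
Its scores lie in $[h/4,1-h/4]$. Since $f_1\ge1/4$, we have $t(u_1)\le-2/3$ when $M\ge3$. The distance between two MTE curves is at least the distance between their CATEs, so it suffices to separate $\theta_1$ and $\log\kappa_1$.

\emph{The term $\eps$.} Take the alternative in Proposition \ref{p:pair}. By \eqref{e:alpha} and the smoothness of $k_\lambda$, both models satisfy Assumption \ref{a:local} when $B_0$ is large. The density $f_1$ is symmetric and unimodal on $[-1,1]$, so $\int_0^1t^2\le1/3\le t(u_1)^2$. Jensen's inequality then gives $\alpha_\lambda(u_1)\le\int_0^1\alpha_\lambda=1/\lambda$. Therefore
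\begin{equation}\label{e:sep}
|\bar\theta_1-\theta_1|\ge\frac{\lambda-1}6,\qquad
\log\frac{\bar\kappa_1}{\kappa_1}\ge\log\lambda\ge\frac{\lambda-1}2 .
\end{equation}
If $\lambda-1$ is a small multiple of $\min\{1,\eps\}$, then $n\,\KL\le1/2$. This yields $R_n\ge c\min\{1,\eps\}$.

\emph{The term $h$.} We reclassify the responders with $U_D>1-h/4$, who are never treated, as non-responders. Formally, let $q=1-h/4$ and apply Lemma \ref{l:move} with
\[
T_x(u)=u/q,\qquad\bar\theta_x=e,\qquad\bar k(v)=k_1(qv)-e,\qquad e=-\frac1q\int_q^1k_1 .
\]
The alternative satisfies Assumptions \ref{a:sep} and \ref{a:local}, and $\Delta_x=0$ on $[0,q]$, so $\KL=0$. Since $k_1\ge1/6$ on $[q,1]$, we have $|e|\ge h/24$. Also $|\log(\bar\kappa_1/\kappa_1)|\ge h/4$. Hence $R_n\ge ch$, and the first claim follows.

\emph{At most four values.} We adjust the first alternative so that it matches the data exactly. For a cell with $u_x=u$, we look for $(v,\alpha,\bar\theta)$ such that
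\[
G(y)=\int_0^y\{\bar\theta+k_\lambda(v+\alpha w)-k_1(u+w)\}\,dw
\]
vanishes at $y=0,\tau,2\tau,3\tau$. Since $G(0)=0$, it is enough that the first three forward differences of $G$ at $0$, with step $\tau$, vanish. The $j$th difference equals $\tau^j\E[G^{(j)}(\tau\zeta_j)]$, where $\zeta_j$ is a sum of $j$ independent uniform variables on $[0,1]$. So we need
\begin{align}
\bar\theta&=\E\big[k_1(u+\tau\zeta_1)-k_\lambda(v+\alpha\tau\zeta_1)\big],\label{e:first}\\
0&=\E\big[\alpha^{j-1}k_\lambda^{(j-1)}(v+\alpha\tau\zeta_j)-k_1^{(j-1)}(u+\tau\zeta_j)\big],\qquad j=2,3.\label{e:system}
\end{align}
These equations are smooth in all their arguments, including at $\tau=0$. When $\lambda=1$, the pair $(v,\alpha)=(u,1)$ solves \eqref{e:system}. At that solution and $\tau=0$, the Jacobian determinant in $(v,\alpha)$ is
\[
\det\begin{pmatrix}k_1''&k_1'\\ k_1'''&2k_1''\end{pmatrix}(u)=-k_1'(u)^3\sigma_1'(u)\ne0 .
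\]
The implicit function theorem and compactness of $[0,1]$ give an $\eta>0$ and a smooth, locally unique solution $(v,\alpha)$ for $u\in[0,1]$, $1\le\lambda\le1+\eta$ and $0\le\tau\le\eta$. Define $\bar\theta$ by \eqref{e:first}.

By uniqueness and the identities in the proof of Proposition \ref{p:pair}, after decreasing $\eta$ if necessary, the difference
\[
(v,\alpha,\bar\theta)-\big(\phi_\lambda(u),\ \alpha_\lambda(u),\ -(\lambda-1)t(u)/4\big)
\]
vanishes when $\tau=0$ and also when $\lambda=1$. Being smooth, it is $O((\lambda-1)\tau)$ uniformly in $u$.

The scores of the first alternative lie in $[h/8,1-h/8]$, by \eqref{e:alpha}. We can therefore fix $\lambda>1$, close to $1$ and independent of $M$, such that for $M\ge M_0$ the adjusted scores $v+\alpha z\tau$ lie in $[0,1]$ and the conditions of Lemma \ref{l:move} and Assumption \ref{a:local} still hold. For $L\le4$ that lemma gives $\KL=0$. When $M_0$ is large, the adjustment reduces the lower bounds in \eqref{e:sep} by at most one half. Hence $R_n\ge c$.
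\end{proof}

The count behind the theorem is as follows. An instrument with $L$ values gives $L-1$ local average treatment effects in each cell. Three of them are used up by the unknown level, position and scale of that cell. The first contrast that can restrict the common curve is a fourth difference of the reduced form. It needs five points and has size $\kappa h^4$.

\begin{remark}
The models in this section have $Y(0)=0$. The lower bounds therefore also hold when separability is imposed on the mean of each potential outcome of the responders.
\end{remark}

\section{The weak-instrument threshold}\label{sec:upper}

We now show that Theorem \ref{t:lower} is sharp. In this section $L\ge5$, Assumptions \ref{a:exo}, \ref{a:sep} and \ref{a:local} hold, and
\[
r=h+\eps .
\]
All constants, including those in $O(\cdot)$, depend only on $B$ and $L$.

The invariant $\sigma$ labels positions along the curve. A second invariant, as a function of that label, determines the curve. Let $s_0=\sigma(0)$ and $s_1=\sigma(1)$, and define $\psi$ on $[s_0,s_1]$ by
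\[
\psi(\sigma(u))=\frac{\sigma'(u)}{k'(u)}=\frac{k'''(u)}{k'(u)^3}-2\sigma(u)^2 .
\]
Extend $\psi$ by its endpoint values outside this interval. By Assumption \ref{a:local}, $s_0$ and $s_1$ are bounded, $s_1-s_0\ge1/B$, and $\psi$ is Lipschitz with values in $[2/C_1,C_1/2]$ for a constant $C_1\ge2$. Put
\begin{equation}\label{e:AWQ}
A(s)=\int_{s_0}^s\frac{dv}{\psi(v)},\qquad
W(s)=\exp\Big\{-\int_{s_0}^sv\,dA(v)\Big\},\qquad
Q(s)=\int_{s_0}^sW\,dA .
\end{equation}
Differentiation in $u$ verifies, in turn, that
\begin{equation}\label{e:rec}
A(\sigma(u))=k(u)-k(0),\qquad W(\sigma(u))=\frac{k'(0)}{k'(u)},\qquad Q(\sigma(u))=k'(0)\,u .
\end{equation}

Split the sample into two halves. Within a half, let $\hat p_{xz}$ and $\hat m_{xz}$ be the means of $D^*$ and $Y$ at $(x,z)$. For $j=1,\dots,4$, form the scaled divided differences
\[
d_{jx}=j!\sum_{z=0}^j\frac{\hat m_{xz}}{\prod_{y\le j,\,y\ne z}(\hat p_{xz}-\hat p_{xy})},
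\qquad\text{and set}\qquad
\hat\sigma_x=\frac{d_{3x}}{d_{2x}^2},\qquad
\hat\psi_x=\frac{d_{4x}}{d_{2x}^3}-2\hat\sigma_x^2 .
\]
The unknown $\kappa_x$ cancels from the last two statistics.

\begin{lemma}\label{l:cell}
Let $r$ be smaller than a suitable constant. Condition on values of the $(X_i,Z_i)$ for which every $(x,z)$ occurs at least $nh/(6L)$ times in the half under consideration. There are independent variables $\xi_1,\dots,\xi_M$, depending only on that half, with mean zero and variance $O(\eps^2/h)$, such that with probability $1-O(h)$, for all $x$,
\begin{align*}
d_{1x}&=\MTE(u_x,x)+O(h), & \kappa_xd_{2x}&=k'(u_x)+O(h),\\
\hat\sigma_x&=\sigma(u_x)+O(r), & \hat\psi_x&=\psi(\sigma(u_x))+\xi_x+O(r).
\end{align*}
\end{lemma}

\begin{proof}
Fix $x$ and write $P_z=P(x,z)$. Let
\[
e_z=\frac{\hat p_{xz}-P^*(x,z)}{\kappa_x},\qquad e_z'=\frac{\hat m_{xz}-m(x,z)}{\kappa_x}.
\]
These errors have mean zero and variance $O(1/(n\kappa^2h))=O(\eps^2h^7)$. By Hoeffding's inequality, each exceeds $\eps h^3$ in absolute value with probability at most $2\exp\{-M/(12LB^2)\}$. So with probability $1-O(h)$ all of them, in all cells, are at most $\eps h^3$ in absolute value. Call this event $\mathcal E$.

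Extend $k$ to $[-1,2]$ by its fourth-order Taylor polynomials at $0$ and $1$, and let $\Gamma(u)=\int_0^u(\theta_x+k)$. Define
\[
\xi_x=\frac{24}{k'(u_x)^3}\sum_{z=0}^4\frac{e_z'-\Gamma'(P_z)e_z}{\prod_{y\le4,\,y\ne z}(P_z-P_y)} .
\]
The denominators are of order $h^4$. Thus the $\xi_x$ are independent and centered, with variance $O(\eps^2/h)$. On $\mathcal E$ they are $O(\eps/h)$.

We work on $\mathcal E$ for the rest of the proof. The nodes $\tilde p_z=P_z+e_z$ are at least $h/(2B)$ apart. By \eqref{e:obs},
\[
\hat p_{xz}=a_x+\kappa_x\tilde p_z,\qquad
\hat m_{xz}=b_x+\kappa_x\{\Gamma(\tilde p_z)+\rho_z\},\qquad
\rho_z=e_z'-\Gamma'(P_z)e_z+O(e_z^2).
\]
The mean value theorem for divided differences gives
\begin{equation}\label{e:dd}
\kappa_x^{j-1}d_{jx}=\Gamma^{(j)}(u_x)+O(h)+j!\sum_{z=0}^j\frac{\rho_z}{\prod_{y\le j,\,y\ne z}(\tilde p_z-\tilde p_y)} .
\end{equation}
The sum is $O(\eps h^{3-j})$. The cases $j=1,2,3$ prove the first three claims.

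For $j=4$, replacing $\tilde p_z$ by $P_z$ changes each denominator by a factor $1+O(\eps h^2)$, and hence the sum by $O(\eps^2h)$. The terms $O(e_z^2)$ contribute $O(\eps^2h^2)$. So $\kappa_x^3d_{4x}=k'''(u_x)+k'(u_x)^3\xi_x+O(h)$. Divide by $(\kappa_xd_{2x})^3=k'(u_x)^3\{1+O(h)\}$ and use $h\xi_x=O(\eps)$ to get the last claim.
\end{proof}

The variance of $\xi_x$ can diverge even when $r\to0$, so the cells must be pooled. The estimator has three steps. It uses the known quantities $B$, $L$, $h$, $\kappa$ and $n$, and it is defined arbitrarily whenever a formula below is not meaningful.

\begin{enumerate}
\item From the first half, compute $d_{1x}$, $d_{2x}$ and $\hat\sigma_x$. Let $\hat s_0=\min_x\hat\sigma_x$ and $\hat s_1=\max_x\hat\sigma_x$. Divide $[\hat s_0,\hat s_1]$ into $\lfloor1/(C_2r)\rfloor$ equal bins, where $C_2$ is a large constant. Assign each cell to the bin containing $\hat\sigma_x$.
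\item From the second half, compute $\hat\psi_x$. Let $\hat\psi(\cdot)$ be the step function whose value on a bin is the average of $\hat\psi_x$ over its cells, truncated to $[1/C_1,C_1]$. Define $\hat A,\hat W,\hat Q$ by \eqref{e:AWQ}, with $\hat\psi$ and $\hat s_0$ in place of $\psi$ and $s_0$.
\item Let $\hat s(u)=\hat Q^{-1}(u\,\hat Q(\hat s_1))$, and report
\[
\widehat{\MTE}(u,x)=d_{1x}-\hat A(\hat\sigma_x)+\hat A(\hat s(u)),\quad
\hat\theta_x=\int_0^1\widehat{\MTE}(u,x)\,du,\quad
\hat\kappa_x=\frac{\hat Q(\hat s_1)}{\hat W(\hat\sigma_x)\,d_{2x}} .
\]
\end{enumerate}

\begin{theorem}\label{t:upper}
Let $L\ge5$. There is a constant $C$, depending only on $B$ and $L$, such that for all $M$, $\kappa$, $n$ and each of the three losses,
\[
R_n\le C\min\{1,\ h+\eps\}.
\]
\end{theorem}

\begin{proof}
Since $R_n\le1$, we may assume that $r$ is smaller than any given constant. Then $\eps\le1$, so $n\ge M^8$. By Chernoff's inequality, the count condition of Lemma \ref{l:cell} fails in some half with probability at most $2ML\exp\{-M^7/(24L)\}=O(h)$. Events of probability $O(h)$ contribute $O(h)$ to the risk. We therefore condition on $(X_i,Z_i)$ satisfying the count condition, and on a first half for which the conclusions of Lemma \ref{l:cell} hold.

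\emph{Each bin contains at least $r/h$ cells.} By Assumption \ref{a:local}.2, $\hat s_0=s_0+O(r)$ and $\hat s_1=s_1+O(r)$. The bins thus have width $O(r)$ and at least $C_2r/(2B)$. The constants in Lemma \ref{l:cell} do not involve $C_2$. Hence, for $C_2$ large, the middle third of a bin has the following properties. It lies in $[s_0,s_1]$. Every cell with $\sigma(u_x)$ in it is assigned to that bin. Its preimage under $\sigma$ has length at least $6Br$. This preimage contains at least $r/h$ disjoint open intervals of length $3Bh$, and each of them contains some $u_x$.

\emph{The error in $\hat A$.} Let $\bar\xi_i$ be the average of the second-half variables $\xi_x$ over bin $i$. The bins depend only on the first half. So the $\bar\xi_i$ are independent and centered, with variance $O(\eps^2/r)$.

Write $[\,\cdot\,]$ for truncation to $[1/C_1,C_1]$. For $p\in[2/C_1,C_1/2]$ and all real $y$,
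\[
\frac1{[p+y]}=\frac1p-\frac y{p^2}+O(y^2).
\]
This is Taylor's theorem when $|y|\le1/C_1$, and it follows from $1+|y|=O(y^2)$ otherwise. When the conclusions of Lemma \ref{l:cell} hold in the second half, we have $\hat\psi(s)=[\psi(s)+\bar\xi_i+O(r)]$ for $s$ in bin $i$. Hence
\[
\frac1{\hat\psi(s)}=\frac1{\psi(s)}-\frac{\bar\xi_i}{\psi(s)^2}+O(\bar\xi_i^{\,2}+r).
\]
Let $\omega_i=O(r)$ be the integral of $\psi^{-2}$ over bin $i$. We integrate the last display over complete bins. An incomplete bin and the gap between $\hat s_0$ and $s_0$ each cost $O(r)$, because $1/\hat\psi$ and $1/\psi$ are bounded. This gives
\[
\sup_{[\hat s_0,\hat s_1]}|\hat A-A|=O(\Xi),\qquad
\Xi=r+\max_j\Big|\sum_{i\le j}\omega_i\bar\xi_i\Big|+r\sum_i\bar\xi_i^{\,2}.
\]
We compute $\E\,\Xi$ without conditioning on any event of the second half. There are $O(1/r)$ bins. By Doob's inequality, the maximum has mean at most $2(\sum_i\omega_i^2\E\bar\xi_i^{\,2})^{1/2}=O(\eps)$. The last term has mean $O(\eps^2/r)=O(\eps)$. Thus $\E\,\Xi=O(r)$.

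\emph{The error in the estimates.} On $[\hat s_0,\hat s_1]$, the functions $W,\hat W$ and the slopes of $A,\hat A,Q,\hat Q$ are bounded above and away from zero. The same holds for $W$, $A$ and $Q$ on $[s_0-1,s_1+1]$. Integration by parts gives $\int_{\hat s_0}^sg\,d(\hat A-A)=O(\Xi)$ for $g(v)=v$ and for $g=W$. The first choice yields $\log\hat W-\log W=O(\Xi)$. The second yields
\[
\hat Q(s)-Q(s)=\int_{\hat s_0}^s(\hat W-W)\,d\hat A+\int_{\hat s_0}^sW\,d(\hat A-A)+O(r)=O(\Xi).
\]
By \eqref{e:rec}, $Q(\hat s(u))=uQ(s_1)+O(\Xi)=Q(\sigma(u))+O(\Xi)$. Hence $\hat s(u)=\sigma(u)+O(\Xi)$ uniformly in $u$. Lemma \ref{l:cell} and \eqref{e:rec} now give, uniformly in $u$ and $x$,
\begin{align*}
\widehat{\MTE}(u,x)&=\MTE(u_x,x)-k(u_x)+k(u)+O(\Xi)=\MTE(u,x)+O(\Xi),\\
\log\hat\kappa_x&=\log k'(0)-\log\frac{k'(0)}{k'(u_x)}-\log\frac{k'(u_x)}{\kappa_x}+O(\Xi)=\log\kappa_x+O(\Xi).
\end{align*}
All three losses are thus $O(\Xi)$ outside an event of probability $O(h)$, and the risk is $O(r)$.
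\end{proof}

MS model a weak instrument by letting the share of responders be $n^\nu$, and they single out $\nu=-1/2$ by analogy with \citet{SS97}. Theorems \ref{t:lower} and \ref{t:upper} together show where this threshold moves when conditional full support is given up.

\begin{corollary}\label{c:threshold}
Fix $L$ and $B\ge B_0$, and let $h\to0$. For each of the three losses, $R_n\to0$ if and only if
\[
L\ge5\qquad\text{and}\qquad n\kappa^2h^8\to\infty .
\]
If $\kappa=n^\nu$ and $h\asymp n^{-\gamma}$, with $\nu\le0<\gamma$, the second condition is $\nu>-1/2+4\gamma$. For $\nu=0$ it is $\gamma<1/8$.
\end{corollary}

\begin{remark}
In the models used for Theorem \ref{t:lower}, the first-stage concentration parameter is of order $n\kappa^2h^2$. At the threshold this is $h^{-6}$. The instrument can therefore look very strong by first-stage measures while no uniformly consistent estimator of the CATE exists.
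\end{remark}

\begin{remark}
The threshold is due to the unknown $\delta_x$ and $\tilde P(x)$. Suppose they are known, $L\ge3$, $h\to0$ and $n\kappa^2h^5/\log M\to\infty$. By Hoeffding's inequality, the errors $e_z,e_z'$ are then $o_p(h^2)$ uniformly over cells. So $(\hat p_{x0}-a_x)/\kappa_x$ estimates $u_x$, and by \eqref{e:dd} $d_{1x}$ and $\kappa_xd_{2x}$ estimate $\MTE(u_x,x)$ and $k'(u_x)$, all uniformly. Nearest-neighbor interpolation of the slopes, followed by integration, gives a consistent estimator without any averaging across cells.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

For a rigid MTE curve, separability and overlapping supports can replace the conditional full support condition of MS. For a linear curve they cannot in general. In the class of Assumption \ref{a:local}, uniformly consistent estimation along $h\to0$ takes five instrument values and $n\kappa^2h^8\to\infty$, and we have determined the minimax error up to constants.

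Several questions remain. Our lower bound of order $h$ uses the fact that the scores cover $[0,1]$ only up to small gaps. Under exact coverage the term $1/(\kappa h^4\sqrt n)$ persists, by Example \ref{ex:cont}, but we have not found the complete rate. The bounds are worst-case, and faster rates may be possible when the two potential outcomes have separable, non-proportional curves. Finally, for the misclassification variant we have established identification only.

\end{document}
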